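# The Concave Envelope of Itinerary-Based Nesting Revenue: Approximation and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In itinerary-based nesting control, each itinerary is summarized by a revenue curve, which gives the best expected revenue of static protection levels for each number of seats. Pun, Klabjan, Karaesmen and Shebalov estimate this curve by a heuristic and then force it to be concave. We ask whether the concave envelope is easier to compute than the curve. We assume a low-to-high arrival order and an arbitrary joint demand distribution, given as a list of scenarios with requests counted in unary. Without upsell, the answer is yes. The curve is NP-hard to approximate within any factor above 84/85 when fares are unrestricted, whereas its envelope has a polynomial-time approximation scheme. The scheme finds protection levels that use at most $(1+\varepsilon)y$ seats and earn a $1-\varepsilon$ fraction of the optimum for $y$ seats. It also yields a $(1/2-\varepsilon)$-approximation with no extra seats, and near-optimal allocations on networks where the demand of each itinerary is small relative to its flights. With general upsell probabilities, even the envelope has no approximation scheme unless P = NP.

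**Key words:** network revenue management, capacity nesting, dependent demand, customer upsell, approximation scheme

## 1 Introduction

Optimal protection levels are easy to compute when fare classes have independent demands. Demands that share a season or a market are rarely independent, and their joint distribution is often available only through scenarios. The expected revenue is then not concave in the allocation, and the optimal revenue is not concave in the number of seats.

Pun et al. meet this difficulty in their approximate dynamic programming (ADP) algorithm for itinerary-based nesting. Their heuristic returns seat margins that need not decrease, so the algorithm projects them onto the nonincreasing sequences. If this projection is applied to the exact margins, it returns the slopes of the concave envelope of the revenue curve. Pun et al. use it to obtain a linear program and check numerically that it changes little. We ask a different question: *can the envelope be computed accurately even when the curve cannot?*

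Throughout, classes book from low to high, and demand is an explicit list of scenarios with requests counted in unary. The benchmark is the best static allocation. Our contributions are the following, where the first four concern the model without upsell.

1. For every fixed $\varepsilon>0$, we compute in polynomial time an allocation of at most $(1+\varepsilon)y$ seats that earns a $1-\varepsilon$ fraction of the optimum for $y$ seats. The dependence, the fares and the number of classes are arbitrary.
2. We deduce a polynomial-time approximation scheme (PTAS) for the envelope, and a $(1/2-\varepsilon)$-approximation that uses no extra seat.
3. We obtain a randomized approximation scheme for the network problem with its true capacities, provided that the largest demand of each itinerary is a sufficiently small fraction of the capacity of its flights.
4. We show that the curve is NP-hard to approximate within any factor above 84/85, and that the envelope has no fully polynomial scheme unless P = NP. These instances have exponentially spread fares.
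5. We show that with general upsell probabilities the envelope has no PTAS unless P = NP, even for deterministic demands and two fare levels.

Section 2 gives the model, and Section 3 rewrites it as a covering problem. Section 4 presents the algorithm, Section 5 the hardness results, and Section 6 concludes. The longer proofs are in the appendix.

### 1.1 Literature Review

Curry (1990), Wollmer (1992) and Brumelle and McGill (1993) compute optimal protection levels for independent demands, and Curry also treats nesting by itinerary. Brumelle et al. (1990) handle two dependent classes under a monotonicity condition. Pun et al. state optimality conditions for several positively dependent classes, in which the protection levels depend on the demands already observed. The simulation-based method of van Ryzin and Vulcano (2008) accepts general demand, but its convergence is local.

The best earlier guarantee that we know for static protection levels under arbitrary dependence is that of Ball and Queyranne (2009). For divisible seats and fares $r_1\le\dots\le r_n$, their levels earn a fraction $1/(n-\sum_{c<n}r_c/r_{c+1})$ of the hindsight revenue, and hence of our benchmark. This fraction approaches $1/n$ for widely spread fares. Our factor $1/2-\varepsilon$ appears to be the first constant. Balseiro et al. (2022) optimize protection levels for one predicted scenario under a worst-case constraint. Jiang (2023) and Li et al. (2024) give guarantees under Markovian dependence for policies that react to the demand state.

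Our covering problem resembles the maximum interval multicover problem, for which Alimi et al. (2026) give a PTAS under a hard budget. There each reward depends on a single count. Here a request may be served through any one of many nested intervals, and a PTAS under a hard budget is impossible unless P = NP.

We use a randomly shifted dissection of the unknown optimal solution, following Arora (1998) and Grandoni and Rothvoss (2016). A direct dynamic program on this dissection takes quasi-polynomial time, because it must remember which requests were served at larger scales. Our main technical step compresses this memory to logarithmically many bits. Its merging schedule is the binary counter of Bentley and Saxe (1980).

Nip et al. (2017) prove that assortment optimization with a single transition is strongly NP-hard. Our upsell reduction shares with theirs the device of an expensive product that has no demand of its own.

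## 2 Overview of the Model

Consider one itinerary with classes $1,\dots,n$ and fares $0<r_1\le\dots\le r_n$. We number the classes in booking order, which reverses the convention of Pun et al. The demand $\mathbf D$ equals $\mathbf d^\omega\in\mathbb N^n$ with probability $\pi_\omega>0$. Let $\Delta=\max_\omega\sum_c d_c^\omega$.

For an allocation $\mathbf x\in\mathbb N^n$, write $x[l,c]=x_l+\dots+x_c$ and $|\mathbf x|=x[1,n]$. The protection level for classes $c,\dots,n$ is $x[c,n]$. Empty seats pass upward, so the seats available to each class and the expected revenue are

$$A_1=x_1,\qquad A_{c+1}=x_{c+1}+(A_c-D_c)^+,\qquad R(\mathbf x)=\mathbb E\sum_c r_c\min\{A_c,D_c\}.\tag{1}$$

The *revenue curve* is $U(y)=\max\{R(\mathbf x):|\mathbf x|\le y\}$ for $y\in\mathbb N$. It is constant for $y\ge\Delta$, since $\Delta$ seats in class 1 serve everyone.

The *envelope* $\hat U$ is the least concave majorant of $U$ on $[0,\infty)$. On any range $\{0,\dots,S\}$ with $S\ge\Delta$, its increments are the least-squares projection of the increments of $U$ onto the nonincreasing sequences (Barlow et al., 1972). This is the projection in Line 12 of the ADP algorithm of Pun et al.

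The two functions can be far apart. Let $n=2M$ and $r_c=M^c$. Let scenario $a\in\{1,\dots,M\}$ have one request in each of the classes $2a-1$ and $2a$, and probability $\beta/r_{2a}$, where $\beta$ normalizes the probabilities. Then $U(1)\le2\beta$ and $U(2)\ge M\beta$, so $\hat U(1)\ge nU(1)/8$.

On a network, let $I_f$ be the set of itineraries that use flight $f$, and let $K_f$ be its capacity. The itinerary-based nesting problem is

$$P^*(\mathbf K)=\max\Big\{\sum_iR_i(\mathbf x_i):\ \sum_{i\in I_f}|\mathbf x_i|\le K_f\text{ for all }f\Big\}.$$

Given an accuracy $\varepsilon\in(0,1)$, put $N=n+\sum_{\omega,c}d^\omega_c+\lceil1/\varepsilon\rceil$. Polynomial time means polynomial in $N$ and in the bit length of the fares and probabilities.

## 3 Nested Allocation as a Covering Problem

A *request* is a triple $j=(\omega,c,u)$ with $1\le u\le d^\omega_c$. It has class $c_j=c$ and weight $w_j=\pi_\omega r_c$, and it is *accepted* if $A_c\ge u$ in scenario $\omega$. Thus $R(\mathbf x)$ is the total weight of the accepted requests. For $l\le c_j$, define

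$$f_j(l)=u+\sum_{l\le c'<c_j}d^\omega_{c'}.$$

This function is positive and nonincreasing in $l$.

**Lemma 1.** *Request $j$ is accepted if and only if $x[l,c_j]\ge f_j(l)$ for some $l\le c_j$.*

*Proof.* Induction on (1) gives $A_c=\max_{l\le c}\{x[l,c]-\sum_{l\le c'<c}D_{c'}\}$. □

In particular, adding seats never lowers $R$. List the seats of $\mathbf x$ in order of class. For each accepted request, fix one $l$ as in Lemma 1, and call the seats in classes $l,\dots,c_j$ its *witness*. A witness is a nonempty run of consecutive seats.

We also need the inverse of $f_j$,

$$g_j(a)=\min\{l\in\{1,\dots,c_j\}:f_j(l)\le a\},$$

with $\min\emptyset=\infty$. It is nonincreasing in $a$.

## 4 Solution Methodology

Our main result is the following.

**Proposition 1.** *For model (1), any $y\in\mathbb N$ and any $\varepsilon\in(0,1)$, a deterministic algorithm returns $\mathbf x$ with*

$$|\mathbf x|\le(1+\varepsilon)y\qquad\text{and}\qquad R(\mathbf x)\ge(1-\varepsilon)U(y),$$

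*using $N^{O(\varepsilon^{-2}\log(2/\varepsilon))}$ arithmetic operations.*

We may assume $1\le y\le\Delta$. Let $m$ be the power of two in $[4/\varepsilon,8/\varepsilon)$, and put $q=8m^2$ and $b=\log_2q$. Let $L$ be the least integer with $2^{L-1}\ge\max\{my,q\}$, so that $L=O(\log N)$.

Let $w_{\max}$ be the largest weight, and let $J$ be the set of requests of weight at least $w_{\max}/(mN)$. One well-placed seat earns at least $w_{\max}$, so the other requests weigh at most $U(y)/m$ in total. We drop them from the objective, leaving the functions $f_j$ unchanged. For an interval $I$ of classes, $J(I)$ is the set of requests in $J$ whose class is in $I$. The weight of a set $Z$ is $w(Z)$.

### 4.1 Certifying Accepted Requests

A *placement* with shift $\sigma\in\{0,\dots,2^{L-1}-1\}$ is a nondecreasing sequence $\mathbf t=(t_0,\dots,t_{2^L})$ in $\{0,\dots,n+1\}$, with $t_i=0$ for $i\le\sigma$ and $t_i=n+1$ for $i>\sigma+y$.

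It defines an allocation $\mathbf x(\mathbf t)$. Each index $i$ with $1\le t_i\le n$ gives one seat to class $t_i$, and a second seat if $m$ divides $i-\sigma$. Hence

$$|\mathbf x(\mathbf t)|\le y+\lfloor y/m\rfloor,\tag{2}$$

and any $k$ consecutive such indices give at least $\varphi(k)=k+\lfloor k/m\rfloor$ seats.

A *block* is an index interval $B=[i,i+2^s)\subseteq[0,2^L)$ with $2^s$ dividing $i$. The blocks form a binary tree in which $B$ has depth $L-s$. Let $I(B)=[t_i,t_{i+2^s})$ and $J(B)=J(I(B))$. At each depth, the sets $J(B)$ partition $J$.

If $B$ has depth at least $b$, let $B^\uparrow$ be its ancestor $b$ levels higher, and define the requests *certified* at $B$ by

$$P(B)=\big\{j\in J(B):\ g_j(\varphi(1+v2^s))\le t_{i-v2^s}\text{ for some }v\in\mathbb N\text{ with }i-v2^s\in B^\uparrow\big\}.\tag{3}$$

Only values $v<q$ can occur. For the other blocks, set $P(B)=\emptyset$. Let $\Gamma(\mathbf t)=\bigcup_BP(B)$.

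**Lemma 2.** *Every placement satisfies $R(\mathbf x(\mathbf t))\ge w(\Gamma(\mathbf t))$. Some placement satisfies $w(\Gamma(\mathbf t))\ge(1-1/m)^2U(y)$.*

*Proof.* Under a random shift, most witnesses lie inside a block of comparable length. The duplicated seats pay for rounding their ends. See Appendix A.1. □

### 4.2 Remembering Certified Requests

A request can be certified at many depths, but it must be counted once. We therefore give each block a *memory* $Z_B\subseteq J(B)$ of requests believed to be certified already. The memory of the root is empty. With $B^-$ denoting the parent of $B$, define

$$\operatorname{val}(\mathbf t,\mathbf Z)=\sum_{B\text{ leaf}}w(Z_B)-\sum_{B\ne\text{root}}w\big(Z_B\setminus(Z_{B^-}\cup P(B))\big).$$

Each request is rewarded at no more than one leaf. If a rewarded request is not in $\Gamma(\mathbf t)$, it is charged where it first enters a memory. Thus, for all memories,

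$$\operatorname{val}(\mathbf t,\mathbf Z)\le w(\Gamma(\mathbf t)).\tag{4}$$

An exact memory involves up to $qL$ thresholds from (3), each with $n+2$ possible values. The next two lemmas replace it by one from a family of polynomial size. The first compresses a set so that its restriction to any subinterval has a short description, even when the original interval has been forgotten.

**Lemma 3.** *Fix positive integers $a_1,\dots,a_k$ and $h$, and fix $\delta\in(0,1/2]$. For each interval $I\subseteq\{0,\dots,n\}$ there is a family $\mathcal G(I)$ of subsets of $J(I)$ with*

$$\log|\mathcal G(I)|=O\big(hk\log(1/\delta)+h^{-1}\log N+\log\log N\big),$$

*which can be listed in time polynomial in $N$ and this bound on its size, such that the following holds. For every interval $I_0$, all $\tau_1,\dots,\tau_k\in\mathbb N$, and*

$$G=\{j\in J(I_0):g_j(a_v)\le\tau_v\text{ for some }v\},$$

*there is $G'\subseteq G$ with $w(G\setminus G')\le\delta w(G)$ and $G'\cap J(I)\in\mathcal G(I)$ for every interval $I\subseteq I_0$.*

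*Proof.* We cut $I_0$ into at most $2h$ pieces that are cheap to name from within. On each piece, we describe a threshold by the weight that it adds. See Appendix A.2. □

**Lemma 4.** *In time $N^{O(q\log m)}$ we can list families $\mathcal Z_\ell(I)$ of subsets of $J(I)$, for all depths $\ell$ and intervals $I$, with $\mathcal Z_0(I)=\{\emptyset\}$ and the following property. Every placement $\mathbf t$ has memories $Z_B\in\mathcal Z_{\operatorname{depth}(B)}(I(B))$ with*

$$\operatorname{val}(\mathbf t,\mathbf Z)\ge(1-2/m)\,w(\Gamma(\mathbf t)).$$

*Proof.* We group the depths by a binary counter. Large groups are formed rarely and compressed coarsely, and small groups are formed often and compressed finely. Both the errors and the description lengths then form geometric series. See Appendix A.3. □

### 4.3 The Algorithm

The *markers* of $B=[i,i+2^s)$ are the integers of the form $i+v2^s/q$ with $v\in\{0,\dots,q\}$. A *view* of $B$ assigns values $t$ to the markers of $B$ and of its $b$ nearest ancestors, or all ancestors if there are fewer. The values must be nondecreasing and obey the boundary conditions for $\sigma$. A view determines $I(B)$ and $P(B)$.

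A *state* of $B$ is a view $V$ together with a memory $Z\in\mathcal Z_{\operatorname{depth}(B)}(I(B))$. States of a parent and a child are *compatible* if their views agree on common indices.

**Algorithm 1** Approximation scheme for $U(y)$

1. List the families of Lemma 4.
2. For each shift $\sigma$, apply Lines 3 and 4 to every state $(V,Z)$ of every block $B$, from the leaves upward.
3. If $B$ is a leaf, set $F(B,V,Z)=w(Z)$.
4. Otherwise, with $\max\emptyset=-\infty$, set
$$F(B,V,Z)=\sum_{B'\text{ child of }B}\ \max_{(V',Z')\text{ compatible}}\Big\{F(B',V',Z')-w\big(Z'\setminus(Z\cup P(B'))\big)\Big\}.$$
5. Choose the best shift and root state, trace back the placement $\mathbf t$, and return $\mathbf x(\mathbf t)$.

*Proof of Proposition 1.* Fix an index. The blocks that have it as a marker form a connected subtree, namely the largest such block and those of its descendants whose closure contains the index. Adding the descendants within $b$ levels preserves connectedness, so the blocks whose views contain the index are also connected.

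Compatible views therefore define a single sequence $\mathbf t$. It is nondecreasing because $i$ and $i+1$ are markers of a common leaf. Conversely, every placement gives compatible views. Hence the algorithm maximizes $\operatorname{val}$ over all placements and listed memories.

By Lemmas 2 and 4 and inequality (4), the output earns at least

$$(1-2/m)(1-1/m)^2U(y)\ge(1-\varepsilon)U(y).$$

The bound on seats is (2). There are $N^{O(1)}$ shifts and blocks. Each block has at most $(n+2)^{(b+1)(q+1)}$ views, and each view has $N^{O(q\log m)}$ memories. This gives the running time. □

### 4.4 The Envelope, Exact Capacity, and Networks

**Proposition 2.** *For model (1) and fixed $\varepsilon\in(0,1/2)$, we can compute in polynomial time*

*(a) a concave piecewise linear function $Q$ with $(1-2\varepsilon)\hat U\le Q\le\hat U$ on $[0,\infty)$;*

*(b) for any $y$, an allocation with $|\mathbf x|\le y$ and $R(\mathbf x)\ge(1/2-\varepsilon)U(y)$.*

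*Proof.* (a) Let $\mathbf x^y$ be the output of Proposition 1, with $\mathbf x^y=\mathbf x^\Delta$ for $y>\Delta$. The envelope is concave and nondecreasing with $\hat U(0)=0$, so

$$(1-\varepsilon)U(y)\le R(\mathbf x^y)\le\hat U((1+\varepsilon)y)\le(1+\varepsilon)\hat U(y).$$

Take $Q$ to be the least concave majorant of $y\mapsto R(\mathbf x^y)/(1+\varepsilon)$.

(b) Let $d=\lfloor y/m\rfloor$, and run Algorithm 1 for $y-d$ seats. By (2), its output uses at most $y$ seats. If $d=0$, we are done. Otherwise, let $\Phi$ be the best revenue from giving all $y$ seats to a single class.

Choose $m$ disjoint windows of $d$ consecutive seats in an optimal allocation of $y$ seats. Say that a window *clips* a witness if it meets the witness but is not contained in it. At most two windows clip any witness. So some window clips only the witnesses of requests of total weight at most $2U(y)/m$.

Requests whose witnesses avoid this window remain accepted when it is deleted. Now let $c$ be the class of a seat in the window. If the witness of $j$ contains the window, then $c\le c_j$ and $f_j(c)\le y$, so $j$ is accepted when all seats go to class $c$. Therefore

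$$U(y-d)+\Phi\ge(1-2/m)U(y).$$

The better of our two allocations earns at least $\frac12(1-\varepsilon)(1-\varepsilon/2)U(y)\ge(1/2-\varepsilon)U(y)$. □

On a network, the extra seats of one itinerary can be paid for by the others. Let $\Delta_i$ be the largest total demand of itinerary $i$.

**Proposition 3.** *Fix $\varepsilon\in(0,1/6]$, and suppose that there is no upsell. Suppose also that each itinerary uses at most $\Lambda$ flights, and that $\Delta_i\le\varepsilon^2K_f/(2\ln(\Lambda/\varepsilon))$ whenever $i\in I_f$. Then a randomized polynomial-time algorithm returns an allocation that respects every capacity and has expected revenue at least $(1-6\varepsilon)P^*(\mathbf K)$.*

*Proof.* We apply standard randomized rounding with alteration to the outputs of Algorithm 1. See Appendix A.4. □

## 5 Hard Cases

### 5.1 Dependent Demands

The extra seats in Proposition 1 cannot be removed, and the running time in Proposition 2(a) cannot be made polynomial in $1/\varepsilon$.

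**Proposition 4.** *Consider model (1) with unrestricted fares, and suppose that P ≠ NP.*

*(a) For no $\alpha>84/85$ can a polynomial-time algorithm always find $\mathbf x$ with $|\mathbf x|\le y$ and $R(\mathbf x)\ge\alpha U(y)$, or always return a number in $[\alpha U(y),U(y)]$.*

*(b) There is no fully polynomial approximation scheme for $\hat U(y)$.*

*Proof.* We encode a cut of a graph in the booking limits. See Appendix A.5. □

### 5.2 Customer Upsell

In the upsell model of Pun et al., the $\psi_c$ customers who upsell to class $c$ are served before its own customers. Class $c$ sells $\min\{A_c,D_c+\psi_c\}$ seats, and

$$A_{c+1}=x_{c+1}+(A_c-D_c-\psi_c)^+.$$

Of its own customers, $(D_c-(A_c-\psi_c)^+)^+$ are rejected. Each of them independently upsells to a class $c'>c$ with probability $p_{cc'}$, or leaves. Rejected upsells are lost. We define $R$, $U$ and $\hat U$ as before. We allow general probabilities $p_{cc'}$, which need not come from a multinomial logit model.

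**Proposition 5.** *There is $\varepsilon_0>0$ such that, with general upsell probabilities, it is NP-hard to approximate $U(y)$ or $\hat U(y)$ within a factor $1-\varepsilon_0$. Unless NP ⊆ BPP, no polynomial-time algorithm always finds an allocation, of whatever size, that earns $(1-\varepsilon_0)U(y)$. Both statements hold for deterministic demands in $\{0,1\}$ and fares in $\{1,2\}$.*

*Proof.* The extra revenue from upsell measures a cut between the open and the closed classes. See Appendix A.6. □

## 6 Conclusion

Without upsell, passing to the concave envelope changes the complexity of nesting control under scenario demand. The revenue curve cannot be approximated arbitrarily well unless P = NP, but its envelope can, whatever the dependence among classes. General upsell creates a difficulty that neither the envelope nor extra seats can remove. These are complexity results: the exponent of Algorithm 1 is large, and we do not propose it for use as it stands.

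We leave three questions open. 1) Where between 1/2 and 84/85 is the best factor at exact capacity? 2) Does the envelope have a PTAS under multinomial logit upsell? 3) Can the exponent in Proposition 1 be made independent of $\varepsilon$?

## 7 Appendices

## A Proofs

### A.1 Lemma 2

*Proof.* Let $j\in P(B)$, with $i'=i-v2^s$ as in (3), and put $l=g_j(\varphi(i-i'+1))$. Then

$$1\le l\le t_{i'}\le t_i\le c_j\le n.$$

The indices $i',\dots,i$ thus give at least $\varphi(i-i'+1)\ge f_j(l)$ seats to the classes $l,\dots,c_j$. By Lemma 1, request $j$ is accepted. This proves the first statement.

For the second, take an optimal allocation of exactly $y$ seats. Choose $\sigma$ uniformly at random, and let $t_{\sigma+a}$ be the class of the $a$-th seat. Consider an accepted request $j\in J$ whose witness has $k$ seats, with indices $i'_0,\dots,i_0$. Then

$$g_j(k)\le t_{i'_0},\qquad t_{i_0}\le c_j<t_{i_0+1}.$$

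Let $W$ be the least power of two with $W\ge\max\{mk,q\}$. Since $W$ divides $2^{L-1}$, the shift is uniform modulo $W$. So the witness lies in a single block $B'$ of length $W$ with probability at least $1-(k-1)/W\ge1-1/m$.

Suppose that it does, and put $d=W/q$. Round $i'_0$ up and $i_0$ down to multiples $i'$ and $i$ of $d$, and let $k'=i-i'+1$. If $d=1$, then $k'=k$. Otherwise $W<2mk$, so $2d<k/(2m)$ and $k'\ge k-2d+2\ge1$. In that case

$$\varphi(k')\ge(1+1/m)k'-1\ge(1+1/m)\big(1-1/(2m)\big)k\ge k.$$

In both cases, $g_j(\varphi(k'))\le g_j(k)\le t_{i'}$.

The block $B=[i,i+d)$ contains $i_0$, so $j\in J(B)$. Also $B^\uparrow=B'$ contains $i'$. Hence $j\in P(B)$. The accepted requests in $J$ weigh at least $(1-1/m)U(y)$, and taking the expectation over $\sigma$ finishes the proof. □

### A.2 Lemma 3

*Proof.* Every family will contain $\emptyset$, so we may assume that $G$ and $I$ are nonempty.

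**Pieces.** Let $M=\lceil(n+1)^{1/h}\rceil\ge2$. Consider the $M$-ary tree of intervals $[uM^d,(u+1)M^d)$ with root $[0,M^h)$, and call its nonroot nodes *cells*. The maximal cells contained in an interval partition it. Group them by parent. The union of each group is an interval, which we call a *piece*.

The parent of a piece of $I_0$ is either the root, or it meets $I_0$ without being contained in it. In both cases it contains an end of $I_0$. There are at most two such parents at each of $h$ levels, so $I_0$ has at most $2h$ pieces.

**Compression.** Let $\lambda$ be the integer power of two with

$$\frac{\delta w(G)}{4hk}<\lambda\le\frac{\delta w(G)}{2hk}.$$

For each piece $X$, start from $Y=\emptyset$ and perform the following steps for $v=1,\dots,k$.

- Sort $J(X)\setminus Y$ by increasing $g_j(a_v)$, breaking ties by a fixed order.
- The requests with $g_j(a_v)\le\tau_v$ form an initial segment, of weight $W$ say. Record $\nu_{X,v}=\lfloor W/\lambda\rfloor$.
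- Add to $Y$ the shortest initial segment of weight at least $\nu_{X,v}\lambda$.

Let $G'$ be the union of the final sets $Y$. Each step adds part of the true segment and omits weight less than $\lambda$ from it. Every request of $G\setminus G'$ is omitted in some step. Hence $G'\subseteq G$ and $w(G\setminus G')\le2hk\lambda\le\delta w(G)$.

The added segments are disjoint subsets of $G$, so

$$\sum_{X,v}\nu_{X,v}\le w(G)/\lambda<4hk/\delta.$$

Note that $G'\cap J(X)$ can be rebuilt from $X$, $\lambda$ and the numbers $\nu_{X,v}$, without knowing the $\tau_v$.

**Counting.** Given $I\subseteq I_0$, let $I^+$ be the union of the pieces of $I_0$ that meet $I$. The maximal cells of $I_0$ that lie in $I^+$ cover $I^+$ and are maximal in it. So the pieces of $I^+$ are exactly these pieces of $I_0$. Thus $G'\cap J(I)$ is determined by $I$ and three further items.

- *The interval $I^+$.* Its left end is the left end of a cell whose parent contains $\min I$, which leaves at most $hM$ choices. The same bound holds on the right.
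- *The unit $\lambda$.* It has $O(\log N)$ possible values, because $w_{\max}/(mN)\le w(G)\le Nw_{\max}$.
- *The numbers $\nu_{X,v}$.* These are at most $2hk$ nonnegative integers with sum at most $4hk/\delta$, which leaves at most $(e(1+2/\delta))^{2hk}$ choices.

None of these lists of choices depends on $I_0$. Let $\mathcal G(I)$ consist of $\emptyset$ and all sets rebuilt from such descriptions, discarding those descriptions for which a required segment does not exist. Since $\log M=O(1+h^{-1}\log N)$, the bound follows. □

### A.3 Lemma 4

*Proof.* For $1\le\ell\le L$, let $\kappa(\ell)$ be the largest power of two dividing $\ell$. Define

$$C(0)=\emptyset,\qquad C(\ell)=\{\ell\}\cup C(\ell-\kappa(\ell)).$$

The ranges $(\ell'-\kappa(\ell'),\ell']$ for $\ell'\in C(\ell)$ partition $\{1,\dots,\ell\}$, and their lengths are distinct powers of two.

**The families.** For each $\ell$, put $\rho=L/\kappa(\ell)$ and apply Lemma 3 with

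$$k=q\kappa(\ell),\qquad h=\lceil\sqrt\rho\,\rceil,\qquad\delta=\delta_\ell=\frac1{m\rho^2}.$$

The numbers $a_1,\dots,a_k$ are the values $\varphi(1+v2^{L-\ell'})$ for $0\le v<q$ and $\ell-\kappa(\ell)<\ell'\le\ell$. Call the resulting families $\mathcal G_\ell(I)$. Let $\mathcal Z_\ell(I)$ consist of all unions of one set from each $\mathcal G_{\ell'}(I)$ with $\ell'\in C(\ell)$.

The values of $\rho$ that occur in $C(\ell)$ are at least 1, and they are distinct terms of a geometric sequence of ratio 2. There are $O(\log L)$ of them. Therefore

$$\log|\mathcal Z_\ell(I)|=\sum_\rho O\Big(\frac{qL\log(m\rho^2)+\log N}{\sqrt\rho}+\log\log N\Big)=O(q\log m\log N).$$

**The memories.** Fix $\mathbf t$. For a block $B$ of depth $\ell\ge1$, let $G(B)$ be the set of requests in $J(B)$ that are certified at $B$ or at an ancestor of depth greater than $\ell-\kappa(\ell)$. By (3), this set has the form required in Lemma 3 with $I_0=I(B)$, where we take $\tau_v=0$ for the absent conditions. Let $G'(B)$ be its compression, and let $E(B)=G(B)\setminus G'(B)$.

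At each depth, the sets $G(B)$ are disjoint subsets of $\Gamma(\mathbf t)$. At most $L/\kappa$ depths have $\kappa(\ell)=\kappa$. Summing over the powers of two $\kappa\le L$ gives

$$\sum_Bw(E(B))\le w(\Gamma(\mathbf t))\sum_\kappa\frac L\kappa\cdot\frac{\kappa^2}{mL^2}\le\frac2m\,w(\Gamma(\mathbf t)).\tag{5}$$

Say that a block $B$ of depth $\ell$ *stores* those blocks on its path from the root whose depths are in $C(\ell)$. Define

$$Z_B=J(B)\cap\bigcup_{B'\text{ stored by }B}G'(B').$$

Since $I(B)\subseteq I(B')$ for each stored block, Lemma 3 gives $Z_B\in\mathcal Z_\ell(I(B))$.

**The value.** Fix $j$, and follow the path of blocks with $j\in J(B)$. Suppose that $j$ is charged at $B$, that is, $j\in Z_B\setminus(Z_{B^-}\cup P(B))$. Every block stored by $B$, other than $B$ itself, is also stored by $B^-$. So $j\in G'(B)\subseteq G(B)$.

As $j\notin P(B)$, we have $j\in G(B')$ for some block $B'$ that is stored by $B^-$ but not by $B$. As $j\notin Z_{B^-}$, we have $j\in E(B')$. A block ceases to be stored at most once along the path, so distinct charges to $j$ give distinct blocks $B'$.

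Finally, suppose that $j\in\Gamma(\mathbf t)$ is missing from the memory of its leaf. Then $j\in E(B')$ for some block $B'$ that the leaf still stores, and this block differs from all those above. Hence

$$\operatorname{val}(\mathbf t,\mathbf Z)\ge w(\Gamma(\mathbf t))-\sum_Bw(E(B)),$$

and (5) completes the proof. □

### A.4 Proposition 3

*Proof.* For each itinerary $i$ and each $y\in\{0,\dots,\Delta_i\}$, compute $\mathbf x_i^y$ by Proposition 1. Solve the linear program

$$\max_{\boldsymbol\theta\ge0}\Big\{\sum_{i,y}\theta_{iy}R_i(\mathbf x_i^y):\ \sum_y\theta_{iy}=1\text{ for all }i,\quad\sum_{i\in I_f}\sum_yy\,\theta_{iy}\le K_f\text{ for all }f\Big\}.$$

Its value is at least $(1-\varepsilon)P^*(\mathbf K)$. Independently for each $i$, select $\mathbf x_i^y$ with probability $(1-4\varepsilon)\theta_{iy}$, and select $\mathbf 0$ with the remaining probability. Then reset to $\mathbf 0$ every itinerary that uses an overloaded flight. The result is feasible.

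Fix $i\in I_f$ and condition on its selection. Each itinerary on $f$ selects at most

$$\beta=\varepsilon^2K_f/\ln(\Lambda/\varepsilon)\le\varepsilon K_f$$

seats. The load of the other itineraries has mean at most $(1-4\varepsilon)(1+\varepsilon)K_f\le(1-3\varepsilon)K_f$ and variance at most $\beta K_f$. An overload requires this load to exceed its mean by $2\varepsilon K_f$. By Bernstein's inequality, the probability of this is at most $\exp(-\varepsilon^2K_f/\beta)=\varepsilon/\Lambda$.

Each selection therefore survives with probability at least $1-\varepsilon$. The expected revenue is at least $(1-\varepsilon)^2(1-4\varepsilon)P^*(\mathbf K)\ge(1-6\varepsilon)P^*(\mathbf K)$. □

### A.5 Proposition 4

*Proof.* Håstad (2001) shows that the size of a maximum cut is NP-hard to approximate within any factor above 16/17. Take a graph with vertices $1,\dots,k$, edge set $E$ and maximum cut $\mu\ge|E|/2$. Parallel edges are allowed.

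**Construction.** Put $y=k$, $M=8k|E|$ and $T=16k|E|$. There are $k+1$ consecutive *stations*, each made of $M$ consecutive pairs of classes. A pair is a *filler* class followed by a *target* class. The fares are $r_c=T^c$.

For each edge $\{u,v\}$ with $u<v$, and each $a\in\{1,\dots,M\}$, create four scenarios.

- There is a *vertex scenario* for each $s\in\{u,v\}$. It has one target request in the $a$-th target class of station $s$, and $s-1$ requests in the filler class of the same pair.
- There are two identical *edge scenarios*. Each has one target request in the $a$-th target class of station $k+1$, and $k-v$ requests in the filler class of the same pair. It also has $v-u$ requests in the last class of station $v$, and $u$ requests in the last class of station $u$.

A scenario whose target request is in class $c$ has probability $\beta/r_c$, where $\beta$ normalizes the probabilities. Each target request then has weight $\beta$. Each scenario has at most $k$ other requests, all in lower classes, so the other requests weigh at most $4M|E|k\beta/T=\beta M/4$ in total. The instance has polynomial size.

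**From allocations to cuts.** Let $|\mathbf x|\le k$. Let $S_s$ be the number of seats in stations $1,\dots,s$, and let $H=\{s\le k:S_s\ge s\}$. For all but at most $k$ values of $a$, no $a$-th target class has a seat. For such $a$, Lemma 1 gives the following.

- The target of a vertex scenario for $s$ is accepted only if $S_s\ge s$, that is, only if $s\in H$.
- The target of an edge scenario is accepted only if $|\mathbf x|-S_v\ge k-v+1$ or $|\mathbf x|-S_u\ge k-u+1$. This requires $v\notin H$ or $u\notin H$.

So at most three of the four targets are accepted if $H$ cuts the edge, and at most two otherwise. The exceptional values of $a$ add at most $2k|E|=M/4$ targets. Hence

$$R(\mathbf x)\le\beta M\big(2|E|+\operatorname{cut}(H)+1/2\big).$$

**From cuts to allocations.** Given $H$, put seats only in the first classes of the stations, so that $S_s=s$ for $s\in H$, $S_s=s-1$ for the other $s\le k$, and $S_{k+1}=k$. The necessary conditions above are then also sufficient, for every $a$. Therefore

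$$2|E|+\mu\le\frac{U(k)}{\beta M}\le2|E|+\mu+\frac12.\tag{6}$$

**Part (a).** Take a number in $[\alpha U(k),U(k)]$, divide it by $\beta M$, and subtract $2|E|+1/2$. By (6) and $2|E|\le4\mu$, the result lies between $(1-5(1-\alpha))\mu-1/2$ and $\mu$. For $\alpha>84/85$, the coefficient of $\mu$ exceeds 16/17. Replicating the edges makes the term $1/2$ negligible, which proves hardness for the value. Since $R(\mathbf x)$ is computable in polynomial time, the statement about allocations follows.

**Part (b).** Add a scenario with only $k$ requests, all in the last class and each of weight $W=10\beta M|E|$, and renormalize $\beta$. It contributes $W\min\{|\mathbf x|,k\}$. The new curve is thus $U'(y)=U(y)+W\min\{y,k\}$.

The old requests weigh at most $W/2$ in total, so the line of slope $W/2$ through $(k,U'(k))$ lies above $U'$. Hence $\hat U'(k)=U'(k)$. By (6), this value divided by $\beta M$ exceeds the integer $(10k+2)|E|+\mu$ by at most $1/2$. An estimate with relative error $1/(100k|E|)$ therefore determines $\mu$. □

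### A.6 Proposition 5

*Proof.* There is $\gamma>0$ such that it is NP-hard to estimate the maximum cut $\mu$ of a $k$-vertex graph of maximum degree three within an additive error $\gamma k$ (Berman and Karpinski, 1999; Alimonti and Kann, 2000). Take such a graph on $1,\dots,k$. Let $e_u$ be the number of later neighbors of $u$ minus the number of earlier neighbors, and fix a rational $\eta\in(0,1/8]$.

**Construction.** Classes $1,\dots,k$ have fare 1 and demand 1. Class $k+1$ has fare 2 and demand 0. Set $p_{uv}=\eta$ for each later neighbor $v$ of $u$, and set $p_{u,k+1}=1/2-\eta e_u/4$. All other upsell probabilities are zero.

Fix any allocation. Let $X_u$ indicate that the customer of class $u$ is rejected, and let $O_u$ indicate that $A_u\ge1$. Class $u\le k$ earns $\min\{A_u,\psi_u\}+1-X_u$. The last class earns at most $\sum_u(1-\eta e_u/2)\mathbb EX_u$ in expectation. Thus

$$R(\mathbf x)\le k+\sum_{v\le k}\mathbb E\min\{A_v,\psi_v\}-\frac\eta2\sum_ue_u\mathbb EX_u,\tag{7}$$

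with equality if $x_{k+1}\ge k$.

We have $X_u\ge1-O_u$, and the two differ only if $\psi_u\ge1$, which has probability at most $3\eta$. Replacing $X_u$ by $1-O_u$ in (7) therefore changes its right side by at most $4.5\eta^2k$. Also, checking each edge separately shows that

$$\sum_{\{u,v\}\in E,\ u<v}(1-O_u)O_v-\frac12\sum_ue_u(1-O_u)=\frac12\operatorname{cut}\{u:O_u=1\}.\tag{8}$$

**Upper bound.** Draw in advance the destination $\xi_u$ that the customer of class $u$ would choose if rejected. Then

$$\min\{A_v,\psi_v\}\le\sum_uX_uO_v\mathbf 1\{\xi_u=v\}.$$

Consider an edge with $u<v$, and fix the other destinations. The product $X_uO_v$ is the same for all values of $\xi_u$ that are not a class before $v$. These values include $v$ and have total probability at least $1-2\eta$. Hence

$$\mathbb E[X_uO_v\mid\xi_u=v]\le\mathbb E[X_uO_v]+2\eta\le\mathbb E[(1-O_u)O_v]+5\eta.$$

There are at most $1.5k$ edges. So (7) and (8) give, for every allocation,

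$$R(\mathbf x)\le k+\eta\mu/2+12\eta^2k.$$

**Lower bound.** Let $H$ be one side of a maximum cut. Give one seat to each class in $H$ and $k$ seats to class $k+1$. No seat passes upward, so $O_v=1$ exactly for $v\in H$.

If $v\in H$ has $a$ earlier neighbors outside $H$, then their customers are all rejected, and

$$\mathbb E\min\{A_v,\psi_v\}\ge1-(1-\eta)^a\ge a\eta-3\eta^2.$$

By (7) and (8), this allocation earns at least $k+\eta\mu/2-12\eta^2k$.

**Conclusion.** For $y=2k$, both $U(y)$ and $\hat U(y)$ lie within $12\eta^2k$ of $k+\eta\mu/2$, and both are at most $2k$. A $(1-\varepsilon_0)$-approximation of either one determines $\mu$ within $(24\eta+4\varepsilon_0/\eta)k$. Choose $\eta$ and then $\varepsilon_0$ so that this error is below $\gamma k/2$. This proves the first statement.

The revenue of any allocation with $R(\mathbf x)\ge(1-\varepsilon_0)U(y)$ determines $\mu$ with the same error, because the upper bound holds for all allocations. Realized revenue lies in $[0,2k]$, so simulation estimates $R(\mathbf x)$ within $\eta\gamma k/4$ with high probability in polynomial time. An algorithm that finds such allocations would therefore put NP in BPP. □

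## References

Alimi, M., Mömke, T., Popa, A., and Ruderer, M. (2026). NP-hardness and a PTAS for maximum interval multicover, with applications to dense subgraphs. arXiv:2611.04889.

Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134.

Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5):753–782.

Ball, M. O. and Queyranne, M. (2009). Toward robust revenue management: Competitive analysis of online booking. *Operations Research*, 57(4):950–963.

Balseiro, S., Kroer, C., and Kumar, R. (2022). Single-leg revenue management with advice. arXiv:2202.10939.

Barlow, R. E., Bartholomew, D. J., Bremner, J. M., and Brunk, H. D. (1972). *Statistical Inference under Order Restrictions*. Wiley.

Bentley, J. L. and Saxe, J. B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4):301–358.

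Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. *Proceedings of ICALP*, 200–209.

Brumelle, S. L. and McGill, J. I. (1993). Airline seat allocation with multiple nested fare classes. *Operations Research*, 41(1):127–137.

Brumelle, S. L., McGill, J. I., Oum, T., Sawaki, K., and Tretheway, M. W. (1990). Allocation of airline seats between stochastically dependent demands. *Transportation Science*, 24(3):183–192.

Curry, R. E. (1990). Optimal airline seat allocation with fare classes nested by origins and destinations. *Transportation Science*, 24(3):193–204.

Grandoni, F. and Rothvoss, T. (2016). Pricing on paths: A PTAS for the highway problem. *SIAM Journal on Computing*, 45(2):216–231.

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859.

Jiang, J. (2023). Constant approximation for network revenue management with Markovian-correlated customer arrivals. arXiv:2305.05829.

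Li, W., Rusmevichientong, P., and Topaloglu, H. (2024). Revenue management with calendar-aware and dependent demands: Asymptotically tight fluid approximations. arXiv:2409.02637.

Nip, K., Wang, Z., and Wang, Z. (2017). Assortment optimization under a single transition model. arXiv:1702.03700.

Pun, C. S., Klabjan, D., Karaesmen, F., and Shebalov, S. Itinerary-based nesting control with upsell. Manuscript.

van Ryzin, G. and Vulcano, G. (2008). Simulation-based optimization of virtual nesting controls for network revenue management. *Operations Research*, 56(4):865–880.

Wollmer, R. D. (1992). An airline seat management model for a single leg route when lower fare classes book first. *Operations Research*, 40(1):26–37.
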